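\documentclass[letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\wt}[1]{\langle #1\rangle}

\title{Integration Along Rays Yields a Short Proof of the\\ Spatiotemporal Distribution Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy-based diffusion model can drive coarse-grained molecular dynamics only if its zero-time energy has the right Boltzmann distribution. Nie et al.\ recently bounded the Kullback--Leibler error of this distribution by a spatial score error plus a temporal derivative error. Their proof differentiates the divergence along the probability flow and integrates by parts. Here, we prove the bound without any evolution equation. We integrate the log-density error along a straight ray and apply the Cauchy--Schwarz inequality, using only that Gaussian smoothing dominates averaging over a small cube. The proof needs no growth condition on either score, and it also bounds the mean absolute error of the learned potential. The theorem leaves its constant unspecified, and the value given by rays is large. A second short argument, independent of the first, recovers exactly the value in the original proof.
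\end{abstract}

\section{Introduction}

Coarse-grained (CG) molecular dynamics reaches long time scales by simulating a few sites in place of many atoms. The potential that acts on these sites must reproduce the equilibrium density $q$ that they have in the atomistic system. Energy-based diffusion models learn such a potential from samples of $q$. They fit an energy $u^\theta_t$ at every noise level $t$, and the energy at or near $t=0$ supplies the forces~\cite{arts,plainer}. However, a model can generate good samples by reverse diffusion while the Boltzmann density of $u^\theta_0$ is far from $q$~\cite{plainer}.

Nie et al.~\cite[Theorem~1]{nie} identified the training errors that control this discrepancy. Up to a constant, the Kullback--Leibler (KL) error at time zero is at most the sum of the $L^2$ errors in the spatial and temporal derivatives of the log-density. Their proof, the only earlier one known to us, follows the whole distribution through time. It passes to the probability-flow equation~\cite{song}, derives the continuity equation, and shows that the flow has finite kinetic energy. It then differentiates the divergence under the integral sign, integrates by parts, and removes a boundary term before applying the Cauchy--Schwarz inequality.

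Here, we show that the bound does not depend on this dynamical description. We follow each configuration $x$ along the ray on which the diffusion would move it if the noise were switched off. The log-density error vanishes at the end of the ray, so its value at $x$ is an integral of the two derivative errors. It remains to check that the noisy marginals put enough weight on these rays, and a partition of space into cubes does this in a few lines. Integrating a time score and partitioning into cubes are both familiar devices, whose sources are given in Appendix~\ref{app:related}. Our contribution is to combine them into a proof of this theorem.

\section{Methodology}

\subsection{Diffusion Path and Learned Densities}

We use the variance-preserving diffusion of~\cite{nie} on $\R^D$, where $D=3n$ for $n$ CG sites. For a continuous schedule $\beta_t>0$ on $[0,1]$, put
\[
\alpha_t=\exp\Big(-\frac12\int_0^t\beta_s\dd s\Big),
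\qquad
\sigma_t=\sqrt{1-\alpha_t^2}.
\]
The marginals of the diffusion are $p_0=q$ and
\begin{equation}
p_t(z)=\int_{\R^D}(2\pi\sigma_t^2)^{-D/2}
\exp\Big(-\frac{|z-\alpha_ty|^2}{2\sigma_t^2}\Big)\,q(y)\dd y,
\qquad 0<t\le1.
\label{eq:marginal}
\end{equation}
The model defines normalized densities $p^\theta_t\propto\exp(-u^\theta_t)$, and CG simulation samples $p^\theta_0$. We write
\[
h_t=\log p_t-\log p^\theta_t,
\qquad
\|F\|=\Big(\int_0^1\!\!\int_{\R^D}|F_t(z)|^2\,p_t(z)\dd z\dd t\Big)^{1/2},
\qquad
\wt x=1+|x|.
\]
In this notation, the two errors defined in~\cite{nie} are
\[
\mathcal E_{\rm space}=K\|\nabla h\|,
\qquad
\mathcal E_{\rm time}=K\|\partial_th\|.
\]
The partial derivative $\partial_th_t$ is always taken at a fixed spatial point, before any argument is substituted.

\subsection{Bounding the Zero-Time Error Along Rays}

\begin{theorem}[Spatiotemporal distribution error bound]
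\label{thm:main}
Assume that
\begin{enumerate}[label={\rm(H\arabic*)},leftmargin=3.2em]
\item $p_t(x)$ and $p^\theta_t(x)$ are positive and $C^1$ on $\R^D\times[0,1]$;
\item $q(x)\le A\wt x^{-D-3}$ for some constant $A$ and all $x$.
\end{enumerate}
There is a finite $K>0$, depending only on $A$, $D$ and the schedule, such that terminal matching $p^\theta_1=p_1$ implies
\begin{equation}
\KL(q\,\|\,p^\theta_0)\;\le\;\E_q|h_0|\;\le\;\mathcal E_{\rm space}+\mathcal E_{\rm time}.
\label{eq:main}
\end{equation}
\end{theorem}

The regularity assumptions of Nie et al.\ imply (H1) and (H2), as checked in Appendix~\ref{app:assumptions}. Theorem~\ref{thm:main} therefore contains their theorem. As in their proof, one constant $K$ serves for all models.

The proof has two steps. Terminal matching says that $h_1=0$, so the fundamental theorem of calculus for $t\mapsto h_t(\alpha_tx)$ gives
\begin{equation}
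h_0(x)=-\int_0^1\big[\partial_th_t(\alpha_tx)+\alpha_t'\,x\cdot\nabla h_t(\alpha_tx)\big]\dd t.
\label{eq:ray}
\end{equation}
We then average over $x\sim q$ and use the Cauchy--Schwarz inequality to replace the weight $q(x)$ by $p_t(\alpha_tx)$. Appendix~\ref{app:overlap} bounds the cost of this replacement, and Appendix~\ref{app:proof} completes the proof.

\subsection{Recovering the Constant of the Original Proof}

The theorem of~\cite{nie} asserts only that $K$ is finite, but its proof produces the value $\max\{1,\|v\|\}$, where
\[
v_t(x)=-\tfrac12\beta_t\big(x+\nabla\log p_t(x)\big).
\]
That proof also passes through a bound at intermediate times with a terminal error term. Both refinements follow from the chain rule if one fixed Gaussian vector $\epsilon$ is added to the ray, giving the curve $\alpha_tx+\sigma_t\epsilon$. Let $\|\cdot\|_s$ denote the norm $\|\cdot\|$ with the time integral restricted to $[s,1]$.

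\begin{proposition}[Explicit constant]
\label{prop:constant}
Assume {\rm(H1)} and
\begin{enumerate}[label={\rm(H\arabic*)},start=3,leftmargin=3.2em]
\item $q$ has a finite second moment, and $|\nabla\log p_t(x)|$ and $|\nabla\log p^\theta_t(x)|$ are at most $C\wt x$ for some constant $C$ and all $x,t$.
\end{enumerate}
Then $\|v\|<\infty$, and for every $s\in[0,1]$,
\begin{equation}
\KL(p_s\,\|\,p^\theta_s)\le\KL(p_1\,\|\,p^\theta_1)+\|v\|\,\|\nabla h\|_s+\|\partial_th\|_s.
\label{eq:constant}
\end{equation}
\end{proposition}

Condition (H3) is part of the original assumptions. With $s=0$ and $p^\theta_1=p_1$, Eq.~\eqref{eq:constant} gives the theorem of~\cite{nie} with $K=\max\{1,\|v\|\}$. The proof is in Appendix~\ref{app:constant}. Neither of our two arguments uses the other, and either one alone proves the theorem of~\cite{nie}.

\section{Results and Discussions}

\subsection{Comparison with the Original Proof}

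Table~\ref{tab:compare} lists what each proof uses. Both have one elementary estimate and end with the Cauchy--Schwarz inequality. The saving comes before that point: Eq.~\eqref{eq:ray} replaces the probability flow, the continuity equation, the derivative of the divergence, and the integration by parts. After Eq.~\eqref{eq:ray}, every integrand is nonnegative, so there is no limit to interchange and no boundary term to estimate.

\begin{table}[ht]
\centering
\small
\caption{\textbf{The ray proof needs no evolution equation and no score bounds.}}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Ingredient & Nie et al.~\cite{nie} & Proof of Theorem~\ref{thm:main}\\
\midrule
Probability flow and continuity equation & used & not used\\
Differentiation under the integral sign & used & not used\\
Integration by parts on $\R^D$ & used & not used\\
Elementary estimate & kinetic energy & overlap on cubes\\
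\addlinespace
Smoothness assumed & $C^2$ & $C^1$\\
Growth of true and learned scores & at most linear & unrestricted\\
Tail decay assumed & stretched exponential, all $t$ & polynomial, $t=0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Scope of the Ray Bound}

Since score growth is unrestricted, Theorem~\ref{thm:main} allows potentials with quartic walls, which the original assumptions exclude. Its conclusion is also stronger. If the true and learned CG potentials are shifted to have unit partition function, their difference is $k_{\rm B}T\,h_0$ up to sign. Equation~\eqref{eq:main} thus bounds the mean absolute error of the potential, whereas the KL divergence is only the signed mean.

The drawback of rays is the size of $K$, which grows at least exponentially with $D$. This does not affect the theorem or its consequence that the distribution error tends to zero with the two training errors. For numerical estimates, Proposition~\ref{prop:constant} should be used.

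\section{Conclusions}

The spatiotemporal distribution error bound follows from the fundamental theorem of calculus, a lower bound on the Gaussian kernel over one cube, and the Cauchy--Schwarz inequality. Apart from terminal matching, this argument asks only that the learned log-density be continuously differentiable. When the value of the constant matters, adding a fixed noise vector to each ray recovers the original one.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section*{Appendix}

\section{Related Work}
\label{app:related}

This section records where the ideas come from. None of the cited results is needed in the proofs.

\subsection{Differentiating the divergence}

Differentiating a KL divergence along a transport or Fokker--Planck equation is a standard way to analyze generative models; see, for example,~\cite[Section~2.4]{albergo}. Nie et al.~\cite{nie}, to whom the spatiotemporal bound is due, take this route. The calculation is short formally, but its justification takes care. For a related Langevin scheme, Habring~\cite{habring} supplies one by mollification and cutoff. Our proofs never differentiate the divergence.

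\subsection{Integrating time scores}

Choi et al.~\cite{choi} recover log-density ratios by integrating the time score, either at a fixed point or, together with the spatial score, along a path. Equation~\eqref{eq:ray} is an identity of this kind. The error bound closest to our argument is that of Yu et al.~\cite[Theorem~4]{yu25}, who integrate at a fixed point. They bound the KL error by a discretization term and the time-score error averaged under the \emph{data} distribution. The spatiotemporal bound needs errors averaged under the \emph{noisy} marginals. Chen et al.~\cite[Appendix~B.10]{chen} relate a time-score training error to a log-ratio error by a weighted Cauchy--Schwarz inequality, under assumed conditions linking the two. Here the required comparison is proved from (H2).

Guth et al.~\cite{guth} and Yu et al.~\cite{yu26} explain informally that joint spatial and temporal supervision succeeds because energies can be compared along well-sampled paths. Proposition~\ref{prop:overlap} below states a precise sense in which the rays are sampled well enough.

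\subsection{Cube partitions and fixed-noise curves}

In kernel regression, one bounds a kernel average from below by the mass of a small cell, so that this mass cancels on integration~\cite[Chapter~5]{gyorfi}. We borrow this device for Proposition~\ref{prop:overlap}. For Proposition~\ref{prop:constant}, we borrow the calculation behind rectified flow~\cite{liu} and stochastic interpolants~\cite{albergo}: apply the chain rule along a random curve, then condition on the current position. The formula used there for $\E[\epsilon\mid X_t]$ is Tweedie's~\cite{efron}. This second argument reaches the same integral identity as~\cite{nie} by a shorter derivation.

\section{Technical Details}

\subsection{Assumptions}
\label{app:assumptions}

We check that our hypotheses follow from the conditions labeled (A1)--(A9) in~\cite{nie}.
\begin{itemize}
\item Their (A3) makes $\sqrt{\beta_t}$ a $C^1$ function, so $\beta$ is continuous.
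\item Their (A1) makes $p_t$ and $p^\theta_t$ of class $C^2$ on $\R^D\times[0,1]$. Positivity is presupposed by (A5) and (A6), which bound the gradients of the logarithms at every point. This gives (H1).
\item Their (A9) at $t=0$ gives $q(x)=O(e^{-|x|^k})$ for some $k>0$. Hence $\wt x^{D+3}q(x)$ is continuous and tends to zero at infinity, so it is bounded. This gives (H2).
\item Their (A2), (A5) and (A6) together are (H3).
\end{itemize}

\subsection{Boundedness of the Overlap Integral}
\label{app:overlap}

\begin{proposition}[Overlap along rays]
\label{prop:overlap}
If $q$ is positive and satisfies {\rm(H2)}, there is a finite $M$, depending only on $A$ and $D$, such that
\[
\int_{\R^D}\frac{\wt x^2q(x)^2}{p_t(\alpha_tx)}\dd x\le M
\qquad\text{for all }0<t\le1.
\]
\end{proposition}

\begin{proof}
Partition $\R^D$ into cubes $Q$ of diameter $\sigma_t\le1$ and volume $|Q|=(\sigma_t/\sqrt D)^D$. For $x,y\in Q$ we have $|\alpha_tx-\alpha_ty|\le\sigma_t$. The kernel in Eq.~\eqref{eq:marginal} at $z=\alpha_tx$ is therefore at least $c/|Q|$, where $c=e^{-1/2}(2\pi D)^{-D/2}$. Thus
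\begin{equation}
p_t(\alpha_tx)\ge\frac{c}{|Q|}\int_Qq(y)\dd y\quad(x\in Q),
\qquad\text{and so}\qquad
\int_Q\frac{q(x)}{p_t(\alpha_tx)}\dd x\le\frac{|Q|}{c}.
\label{eq:cube}
\end{equation}
By (H2), $\wt x^2q(x)\le A\wt x^{-D-1}$. Since $\wt y\le2\wt x$ for $x,y\in Q$, Eq.~\eqref{eq:cube} gives
\[
\int_Q\frac{\wt x^2q(x)^2}{p_t(\alpha_tx)}\dd x
\le\frac{A\,|Q|}{c}\,\sup_{x\in Q}\wt x^{-D-1}
\le\frac{2^{D+1}A}{c}\int_Q\wt y^{-D-1}\dd y.
\]
Sum over the cubes. The total is finite and independent of $t$, because $\wt y^{-D-1}$ is integrable on $\R^D$.
\end{proof}

\subsection{Proof of the Error Bound}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $G_t=|\nabla h_t|+|\partial_th_t|$ and $b=\max\{1,\max_t|\alpha_t'|\}$. By (H1), the function $t\mapsto h_t(\alpha_tx)$ is $C^1$ on $[0,1]$. It equals $h_0(x)$ at $t=0$ and vanishes at $t=1$. Hence Eq.~\eqref{eq:ray} holds, and
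\[
|h_0(x)|\le b\,\wt x\int_0^1G_t(\alpha_tx)\dd t.
\]
Integrate against $q$ and apply the Cauchy--Schwarz inequality on $[0,1]\times\R^D$:
\[
\E_q|h_0|\le b
\left(\int_0^1\!\!\int_{\R^D}\frac{\wt x^2q(x)^2}{p_t(\alpha_tx)}\dd x\dd t\right)^{1/2}
\left(\int_0^1\!\!\int_{\R^D}G_t(\alpha_tx)^2\,p_t(\alpha_tx)\dd x\dd t\right)^{1/2}.
\]
The first double integral is at most $M$ by Proposition~\ref{prop:overlap}. The second is at most $\alpha_1^{-D}\|G\|^2$, by the substitution $z=\alpha_tx$ and $\alpha_t\ge\alpha_1$. With $K=b\,\alpha_1^{-D/2}\sqrt M$, the triangle inequality gives
\[
\KL(q\,\|\,p^\theta_0)=\E_qh_0\le\E_q|h_0|\le K\|G\|\le K\|\nabla h\|+K\|\partial_th\|.\qedhere
\]
\end{proof}

\subsection{Derivation of the Explicit Constant}
\label{app:constant}

\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Draw $X_0\sim q$ and $\epsilon\sim\mathcal N(0,I)$ independently, and set $X_t=\alpha_tX_0+\sigma_t\epsilon$, so that $X_t\sim p_t$. This curve is continuous on $[0,1]$ and $C^1$ on $(0,1]$. From $\alpha'=-\frac12\beta\alpha$ and $\sigma'=\frac12\beta(\sigma^{-1}-\sigma)$ we obtain $\dot X_t=-\frac12\beta_t(X_t-\epsilon/\sigma_t)$. For $t>0$ the kernel in Eq.~\eqref{eq:marginal} has a bounded gradient, so we may differentiate that equation in $z$. Dividing by $p_t$ gives $\nabla\log p_t(X_t)=-\E[\epsilon\mid X_t]/\sigma_t$. Therefore
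\begin{equation}
\E[\dot X_t\mid X_t]=v_t(X_t).
\label{eq:velocity}
\end{equation}

For integrability, let $R=1+|X_0|+|\epsilon|$, which has $\E R^2<\infty$. Since $\alpha$ and $\sigma$ are monotone with values in $[0,1]$, both $\wt{X_t}$ and $\int_0^1|\dot X_t|\dd t$ are at most $R$. By (H3),
\begin{gather*}
|v_t(X_t)|\le\tfrac12\beta_t(1+C)R,
\qquad
|h_t(X_t)|\le|h_t(0)|+2CR^2,\\
\int_0^1|\dot X_t\cdot\nabla h_t(X_t)|\dd t\le2CR^2.
\end{gather*}
In particular, $\|v\|$ and each $\KL(p_t\,\|\,p^\theta_t)=\E h_t(X_t)$ are finite. We may assume $\|\partial_th\|_s<\infty$. The fundamental theorem of calculus, Fubini's theorem and Eq.~\eqref{eq:velocity} then give
\begin{align*}
\E h_s(X_s)-\E h_1(X_1)
&=-\int_s^1\E\big[\partial_th_t(X_t)+\dot X_t\cdot\nabla h_t(X_t)\big]\dd t\\
&=-\int_s^1\E_{p_t}\big[\partial_th_t+v_t\cdot\nabla h_t\big]\dd t.
\end{align*}
By the Cauchy--Schwarz inequality, the right side is at most $\|\partial_th\|_s+\|v\|\,\|\nabla h\|_s$.
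\end{proof}

\end{document}
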